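# Exact Local Flows for Energy-Based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an energy-based prior on a grid, with bounded finite-range interactions, is exactly a local normalizing flow. First, suppose that the energy is strongly mixing, or is joined to zero by a path along which block Gibbs sampling coalesces. We show that the prior is then the exact image of white noise under a strided convolutional flow of monotone one-pixel couplings, with no auxiliary variables. The receptive fields of the flow and of its inverse depend on the input and have exponential tails. For the dequantized Ising model this covers every parameter value at which such a flow can exist. Second, we show that an exact differentiable amortized posterior flow cannot be local in this sense when distant observations are conditionally dependent.

## 1. Introduction

A normalizing flow writes a distribution as an invertible function of white noise, and so provides exact samples and a normalized density. An energy-based model is easier to specify, but it must usually be sampled by a Markov chain and its normalizing constant is unknown.

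Huang et al. (2017) use flows for the prior and the posterior of a variational autoencoder. Their universality proof rests on successive conditional CDFs (Knothe, 1957; Hyvärinen & Pajunen, 1999). That map is exact, but each output may read every earlier pixel. For convolutional latent variables they use local checkerboard couplings instead, and they remark that these resemble block Gibbs sampling of an Ising model. We ask whether the resemblance is a theorem: can a good Gibbs sampler be turned into a flow that is exact, invertible and local at once?

Earlier results give some of these properties. Universality theorems for couplings are approximate and do not control receptive fields (Teshima et al., 2020; Koehler et al., 2021). Exact triangular maps lose sparsity as variables are eliminated (Spantini et al., 2018). The trivializing maps of Lüscher (2010) are exact, but their outputs are not determined by finite windows.

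Coupling from the past (Propp & Wilson, 1996) gives exact generators whose windows have exponential tails (van den Berg & Steif, 1999; Häggström & Steif, 2000; Spinka, 2020), but these are not invertible. Finitary isomorphisms are invertible and have finite windows (Keane & Smorodinsky, 1979). The closest such result we know is that of Meyerovitch & Spinka (2024): a countable-valued finitary factor of an i.i.d. field becomes finitarily isomorphic to an i.i.d. field once a process of small entropy is adjoined. It gives no tail bound. With finite alphabets, even a finite mean window in both directions can be impossible (Parry, 1979).

We make two main contributions. First, for bounded finite-range energies, we construct exact invertible flows with exponential tails in both directions. They join any two models connected by a path of coalescing Gibbs samplers (Theorem 4), and they join every strongly mixing model to white noise (Theorem 5). Converses hold for planar spin models and for the Ising model (Theorems 6 and 7). Second, we prove an obstruction to exact amortized posteriors with the same locality (Proposition 8).

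Deforming along a path follows Moser (1965), Lüscher, and Hastings & Wen (2005). Expanding over the history of a sampler is in the spirit of information percolation (Lubetzky & Sly, 2016). The new step is to use some pixels as *gates*. A long-range correction that is small everywhere is replaced by a larger one that acts only when a connected chain of gates is open.

## 2. Local Flows and Coalescing Priors

Pixels are indexed by $\mathbb Z^d$ and take values in $I=(0,1)$. *White noise* is the i.i.d. uniform field. A Gaussian reference law reduces to this case through its CDF. We use the sup norm for distances and functions, and write $B_n=[-n,n]^d\cap\mathbb Z^d$. Positive constants $C,c$ may change from line to line.

**Energies.** An energy is a formal sum $H=\sum_e h_e(x_e)$. The *cliques* $e$ have diameter at most $r$, and the $h_e$ are uniformly bounded Borel functions. We put $\|H-H'\|=\sup_e\|h_e-h'_e\|$. *Periodic* means invariant under the shifts of some sublattice $s\mathbb Z^d$.

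For finite $\Lambda$, let $\pi_\Lambda^\eta$ be the law on $I^\Lambda$ with density proportional to $e^{-H}$, given the values $\eta$ outside $\Lambda$. A Gibbs measure has these conditional laws. Its one-pixel conditional densities lie in some interval $[1/K_0,K_0]$. In a *spin model*, $H$ depends only on the spins $\sigma_v=\lceil qx_v\rceil$. This is a $q$-state model with uniform dequantization.

Write $\|\cdot\|_A$ for total variation between marginals on $A$. The energy is *weakly mixing* if, for all $A\subset\Lambda$ and all $\eta,\eta'$,

$$\|\pi_\Lambda^\eta-\pi_\Lambda^{\eta'}\|_A\le C\sum_{v\in A}e^{-c\,\mathrm{dist}(v,\Lambda^c)}.\tag{1}$$

It then has a unique Gibbs measure $\pi^H$.

**Flows.** A *move* changes one pixel by an increasing bi-Lipschitz bijection of $I$, which may depend on finitely many other pixels. The *receptive radius* $R_v(u)$ of a map $\Phi$ is the least $n$ such that $\Phi(u')_v=\Phi(u)_v$ for every $u'$ in its domain that agrees with $u$ on $v+B_n$.

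A *local flow* from $\nu$ to $\pi$ is a bijection $\Phi$ between sets of full measure that carries $\nu$ to $\pi$ and satisfies the following.

- **(a)** It commutes with the shifts in $s\mathbb Z^d$ for some stride $s$.
- **(b)** It is an ordered composition of moves. Finitely many of them compute each output pixel, and the expected number that change a given pixel is bounded.
- **(c)** For $\Phi$ under $\nu$, and for $\Phi^{-1}$ under $\pi$, we have $\mathbf P(R_v>n)\le Ce^{-cn}$.

We use conditional CDFs in the following form. Let $f,f'$ be densities relative to a Gibbs measure $\mu$, bounded above and away from zero, and depending on finitely many pixels. Suppose that $f-f'$ has conditional mean zero given the pixels outside a finite set $W$. Then $f\mu$ and $f'\mu$ have the same marginal off $W$. The increasing triangular map between their conditional laws on $W$, called the *Knothe map*, carries $f\mu$ to $f'\mu$. It consists of $|W|$ moves, executed from the last coordinate to the first. It is the identity on every fiber on which $f=f'$.

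**Gibbs sampling.** Fix a periodic coloring in which no clique contains two pixels of one color. For nearest-neighbor models we take the checkerboard. A *sweep* resamples the colors in turn from their conditional laws. An *implementation* writes each update as a Borel function of the neighboring pixels and of fresh independent noise. Information travels at most a distance $\kappa$ per sweep, where $\kappa$ is $r$ times the number of colors.

Given the noise, a pixel is *settled* by $T$ sweeps if its final value is the same for all initial configurations. We complete the probability space so that this is an event. A periodic energy is *coalescing* if, for some periodic implementation and some $T$,

$$\sup_v\mathbf P(v\text{ is not settled by }T\text{ sweeps})<1/|B_{\kappa T}|.\tag{2}$$

## 3. Gibbs Sampling as a Convergent Expansion

We will change the energy one region at a time, so we need coalescence for nonperiodic perturbations.

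**Lemma 1. Stability of coalescence.** *Let $H$ be coalescing. There are $\delta,C,c>0$ such that every $H'$ on the same cliques with $\|H'-H\|\le\delta$ satisfies (1) and has an implementation with*

$$\sup_v\mathbf P(v\text{ is not settled by }n\text{ sweeps})\le Ce^{-cn}.\tag{3}$$

*Its update rule at $v$ is determined by the rule for $H$ and the terms of $H'$ that contain $v$.*

*Proof.* The one-pixel conditional densities satisfy $p'_v\ge(1-\delta')p_v$, where $\delta'\to0$ as $\delta\to0$. With probability $1-\delta'$ use the rule for $H$. Otherwise sample from $(p'_v-(1-\delta')p_v)/\delta'$. This raises the probability in (2) by at most $\delta'T|B_{\kappa T}|$. For small $\delta$, the new bound $\rho$ therefore satisfies $\rho|B_{\kappa T}|<1$.

Suppose that $v$ is not settled by $(j+1)T$ sweeps. Then it is not settled by the last $T$ sweeps, and some pixel of $v+B_{\kappa T}$ is not settled by the first $jT$. These two events are independent, so induction gives (3).

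For (1), run the sampler inside $\Lambda$ with the same noise for both boundary conditions, starting from the two stationary laws. The runs agree at $v$ if it is settled by the last $\lfloor(\mathrm{dist}(v,\Lambda^c)-1)/\kappa\rfloor$ sweeps. ∎

Divide the grid into *tiles* $mb+[0,m)^d$, indexed by $b\in\mathbb Z^d$, with $m>2r+2$. Distances between tiles are distances between their indices. For a set $A$ of tiles, $A^+$ is the set of tiles within distance one of $A$.

A central pixel of each tile $b$ is its *gate*, with value $t_b$. The other pixels are *data*. The neighbors of a gate are data in its own tile. Replacing each gate by its conditional CDF therefore carries $\pi^H$ to

$$\mu^H=(\text{data marginal of }\pi^H)\otimes(\text{i.i.d. uniform gates}).$$

This map and its inverse have bounded receptive radius. The measure $\mu^H$ is again Gibbs, since integrating out a gate creates one bounded term inside its tile.

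For a tile $b$, define a tree whose nodes are the sequences

$$\alpha=(A_0,\dots,A_j),\qquad A_0=\{b\},\qquad \emptyset\ne A_{i+1}\subset A_i^+.$$

The children of a node extend it by one set. Put

$$|\alpha|=\sum_{i\ge1}|A_i|,\qquad \gamma_\alpha=A_0\cup\dots\cup A_j.$$

The set $\gamma_\alpha$ is connected by steps of length one and has at most $|\alpha|+1$ tiles. A node with $|\alpha|=n\ge1$ is specified by at most $3^d(n+1)$ membership bits, so there are at most $C^n$ of them, with $C=C(d)$.

Using the constants of (3), define $\varepsilon$ by

$$\varepsilon^{7^d}=m^dCe^{-c\lfloor m/\kappa\rfloor}.$$

It is exponentially small in $m$, and we assume $\varepsilon<1$.

**Lemma 2. Expansion of a local function.** *Let $H$ satisfy (3), and let $\mu=\mu^H$. Let $\varphi$ be a bounded function of the data in $\{b\}^+$ with mean zero. There are mean-zero functions $\varphi_\alpha$, equal to $\varphi$ at the root, such that for $\alpha=(A_0,\dots,A_j)$:*

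1. *$\varphi_\alpha$ depends only on the data in $A_j^+$;*
2. *$\|\varphi_\alpha\|\le(2\varepsilon)^{|\alpha|}\|\varphi\|$;*
3. *$\varphi_\alpha-\sum_{\beta\text{ child of }\alpha}\varphi_\beta$ has conditional mean zero given the data outside $A_j^{++}$.*

*Proof.* Let $\omega$ be the following random map on data: draw the gates from their conditional laws under $\pi^H$, run $\lfloor m/\kappa\rfloor$ sweeps, and forget the gates. Its output on a tile $a$ uses only data and noise in $\{a\}^+$.

Call a tile *bad* if it contains an unsettled pixel. This has probability at most $\varepsilon^{7^d}$, and tiles congruent modulo 7 are bad independently. Hence all tiles of a set $A$ are bad with probability at most $\varepsilon^{|A|}$.

Given $\varphi_\alpha$, define for $A\subset A_j^+$

$$\psi_A(x)=\mathbf E\big[\varphi_\alpha(\omega x)\,;\ A\text{ is the set of bad tiles in }A_j^+\big].$$

The output on good tiles does not depend on $x$. So $\psi_A$ depends only on the data in $A^+$, and $\psi_\emptyset$ is constant. For the child $\beta=(\alpha,A)$, put $\varphi_\beta=\psi_A-\mathbf E_\mu\psi_A$. This gives properties 1 and 2.

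The sampler preserves $\pi^H$, so the means of the $\psi_A$ sum to zero. Thus $\sum_\beta\varphi_\beta(x)=\mathbf E\,\varphi_\alpha(\omega x)$. This expression is unchanged if we omit all updates outside $A_j^{++}$. The remaining updates preserve $\pi^H$ and fix everything outside $A_j^{++}$, which gives property 3. ∎

## 4. Proposed Method

Lemma 2 trades a perturbation of the density for smaller perturbations farther away. We now attach gates to those terms. Fix $\tau\in(0,1)$. Let $g_0=1$, and for $n\ge1$ let $g_n\le2\tau^{-n}$ be a smooth probability density with compact support in $(0,\tau^n)$. Define

$$\chi_\alpha=g_{|\alpha|}(t_b)\prod_{a\in\gamma_\alpha\setminus\{b\}}g_1(t_a).$$

This function has mean one and is at most $(4/\tau^2)^{|\alpha|}$.

**Lemma 3. Exact removal of one perturbation.** *In Lemma 2, suppose that $\|\varphi\|\le\lambda\le1/4$ and that $\varepsilon/\tau^2$ is small enough in terms of $d$. There is a bijection $S_b$ carrying $(1+\varphi)\mu$ to $\mu$, made of one group of moves for each node. Both $S_b$ and its inverse have the following properties.*

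1. *The group of $\alpha$ changes only pixels in $\gamma_\alpha^{++}$, each at most once. It does nothing unless $t_b<\tau^{|\alpha|}$ and $t_a<\tau$ for all $a\in\gamma_\alpha\setminus\{b\}$.*
2. *The absolute changes of $\log t_a$ sum to at most $C\lambda\sum_{n\ge\max(1,|a-b|)}(C\varepsilon/\tau^2)^n$, with $C=C(d)$.*
3. *Suppose that the gates outside a set $O$ of tiles stay at least $\tau$ during the run. Let $N_b$ consist of $b$ and the tiles reached from it by jumps of length at most 2 to tiles of $O$. Then the run can be computed by reading and writing only within distance 3 of $N_b$.*

*Proof.* List the nodes by increasing $|\alpha|$, breaking ties by a fixed rule relative to $b$. Start from the density $1+\varphi$. When a node $\alpha=(A_0,\dots,A_j)$ is reached, the density contains the term $\varphi_\alpha\chi_\alpha$. We replace it by $\sum_\beta\varphi_\beta\chi_\beta$, summed over its children, in three stages.

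- Replace $\varphi_\alpha\chi_\alpha$ by $\sum_\beta\varphi_\beta\chi_\alpha$. By Lemma 2, a Knothe map on the data in $A_j^{++}$ realizes this change.
- For each $a\in A_j^+\setminus\gamma_\alpha$ in turn, multiply by $g_1(t_a)$ the child terms with $a\in\gamma_\beta$. The change integrates to zero in $t_a$, so one move of that gate realizes it.
- In each child term, replace $g_{|\alpha|}(t_b)$ by $g_{|\beta|}(t_b)$. One move of the gate $b$ realizes this.

At every stage, the term of a nonroot node $\beta$ is bounded by $w_\beta=\lambda(8\varepsilon/\tau^2)^{|\beta|}$. These bounds sum to at most $1/4$. So all the densities lie in $[1/2,3/2]$, and they converge uniformly to 1.

The first two stages do nothing when $\chi_\alpha=0$. In the third, the change of density vanishes if $t_a\ge\tau$ for some $a\in\gamma_\alpha\setminus\{b\}$. It is also supported in $t_b<\tau^{|\alpha|}$ and has integral zero, so the two CDFs agree beyond that point. This proves property 1.

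A gate move from density $f$ to density $f'$ sends $t$ to $t'$ with $\int_0^tf=\int_0^{t'}f'$. Since $f,f'\ge1/2$,

$$|t'-t|\le2\|f-f'\|\min(t,t').$$

Hence $|\log(t'/t)|\le4\sum_\beta w_\beta$, summed over the children. The group of $\alpha$ moves the gate $a$ only if $|a-b|\le j+1$, and $j+1\le|\beta|$ for each child. Counting nodes gives property 2.

In particular, $t_b$ changes by a bounded factor. By property 1, only finitely many groups act on any configuration, in either direction. The composition is therefore a bijection. It carries $(1+\varphi)\mu$ to $\mu$ because the densities converge to 1.

For property 3, a group that acts has $\gamma_\alpha\subset N_b$. Its own terms and the conditional law of $\mu$ that it uses involve only tiles within distance 3 of $N_b$. Any other term $\varphi_\beta\chi_\beta$ vanishes on the fiber being moved unless all of $\gamma_\beta$ lies in $O$, apart from the one gate $a$ that may be moving. Since $\gamma_\beta$ is connected and contains $b$, it then lies in $N_b\cup\{a\}\subset N_b^+$. So this term too is read within distance 3 of $N_b$. ∎

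**Theorem 4. Exact local flows along a coalescing path.** *Let $(H_\theta)_{0\le\theta\le1}$ be a continuous path of coalescing energies with common cliques, coloring and period. There is a local flow from $\pi^{H_0}$ to $\pi^{H_1}$. In particular, if $H_0=0$, then $\pi^{H_1}$ is the image of white noise under a local flow.*

*On every torus whose side is a large enough multiple of the stride, the two torus models are joined by a bijection satisfying (b) and (c), with constants independent of the side.*

*Proof.* **Parameters.** By compactness, we may replace the path by a polygonal path of finite length $L$, each segment of which lies in one of finitely many balls given by Lemma 1. Take $K_0$ valid for $H_0$ and $H_1$, and put $K=2K_0^2$. We choose $\tau$ small in terms of $d$ and $K_0$, then a large multiple $m$ of all the periods, and finally a fine subdivision of the segments.

Let $H,H'$ be consecutive energies of the subdivision. Assign each clique to the tile containing its lexicographically first pixel. For a set $F$ of tiles, let $H^F$ use the terms of $H'$ on cliques assigned to $F$ and those of $H$ elsewhere. All these energies lie in the same ball. Write $\mu^F=\mu^{H^F}$.

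Adding one tile $b$ to $F$ reweights the unique Gibbs measure by a local function. Integrating out the gates gives

$$\mu^{F\cup\{b\}}=(1+\varphi)\mu^F,\qquad\|\varphi\|\le\lambda:=Cm^d\|H-H'\|,$$

where $\varphi$ depends on the data in $\{b\}^+$. We subdivide until $\lambda\le1/4$. Lemma 3 then gives a map $S_b^{-1}$ from $\mu^F$ to $\mu^{F\cup\{b\}}$.

We go from $H$ to $H'$ in $7^d$ *passes*, one for each residue class of tiles modulo 7. A pass applies the maps $S_b^{-1}$ of its class in lexicographic order. The set $F$ used at $b$ consists of the earlier classes and the tiles before $b$ in its own class. The whole flow consists of the map from $\pi^{H_0}$ to $\mu^{H_0}$, finitely many passes, and the map from $\mu^{H_1}$ to $\pi^{H_1}$. We must show that an infinite pass is well defined and exact.

**Gates barely move.** Sum property 2 of Lemma 3 over all tiles and all steps. The passes change the logarithm of any gate by at most $CLm^d\varepsilon/\tau^2$, which is less than $\log2$ for large $m$. Including the first and last maps, every gate stays within a factor $K$ of its input value.

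Call a tile *open* if its input gate is less than $K\tau$. All other gates stay at least $\tau$, so the open set can serve as $O$ throughout. Any $k$ given tiles are all open with probability at most $(K_0K\tau)^k$.

Form *clusters* by joining open tiles at distance at most 16, and take $33^dK_0K\tau<1/2$. Counting self-avoiding paths shows that cluster diameters have exponential tails. We work on the full-measure set where all clusters are finite.

**Locality.** Let $Z_b$ be the set of tiles within distance 3 of $N_b$. Link two tiles $b,b'$ of a pass if $Z_b\cap Z_{b'}\ne\emptyset$. Distinct tiles with $N_b=\{b\}$ and $N_{b'}=\{b'\}$ are never linked, since they are at least 7 apart.

It follows that the open tiles in the sets $N_b\setminus\{b\}$ of a linked component belong to one cluster: the gap across a tile with $N_b=\{b\}$ is at most $2+6+6+2$. Thus every component is a single tile or lies within bounded distance of one cluster. The pass is a finite composition on each component, and different components use disjoint sets of pixels. This defines the pass.

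To compute its output at $v$, it suffices to explore the clusters within 16 tiles of $v$. If their diameters are at most $D$, this reads only a window of radius $Cm(D+1)$, and the result is the same whatever lies outside.

The number of passes is fixed. Hence, for large $n$, the event $R_v>n$ forces a cluster of diameter at least $cn$ to meet $v+B_n$. A union bound proves (c). The inverse moves in reverse order invert the flow, and the same argument applies to them with the open tiles read from their own input.

The construction commutes with shifts in $7m\mathbb Z^d$, which is (a). The group of a node $\alpha$ acts with probability at most $K_0K\tau^{|\alpha|}$, and only within $|\alpha|+2$ tiles of its root. So the expected number of moves at a pixel in one pass is at most a constant times $\sum_n(2n+5)^d(C\tau)^n$. This is finite for small $\tau$, which gives (b).

**Exactness.** On a torus, a pass is a finite composition of the exact maps of Lemma 3, and all the estimates above apply unchanged.

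On $\mathbb Z^d$, consider a pass that adds the class $J$ to the set $F_0$. For finite $F\subset J$, build the same composition while adding only the tiles of $F$. The resulting map $\Psi^F$ carries $\mu^{F_0}$ exactly to $\mu^{F_0\cup F}$. As $F\uparrow J$, these measures converge on finite windows to $\mu^{F_0\cup J}$, by (1). It remains to show that each coordinate of $\Psi^F$ converges in probability to that of the infinite pass.

Keep only the groups with $|b|\le n$ and $|\alpha|\le n$. By the locality argument and property 1 of Lemma 3, this changes a given output pixel with probability tending to zero as $n\to\infty$, uniformly in $F$. For fixed $n$ we are left with finitely many moves on a finite-dimensional cube.

Each $\varphi_\alpha$ converges uniformly as $F\uparrow J$. Indeed, the local terms and update rules that define it are eventually constant, and the subtracted means converge by (1). So the moves converge pointwise. They also distort Lebesgue measure by uniformly bounded factors. By the theorems of Egorov and Lusin, off a set of small measure the convergence is uniform and the limiting moves are continuous. Their finite compositions therefore converge in probability. ∎

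On a torus with $N$ pixels and $H_0=0$, the flow makes $O(N)$ nontrivial moves on average, and with high probability all its receptive radii are $O(\log N)$. The normalized log density of its output is minus the sum of the log derivatives of those moves.

## 5. Examples

**Strongly mixing models.** Divide the grid into cubic *blocks* of some fixed side. An energy is *strongly mixing* if, for every finite union $\Lambda$ of blocks and every $A\subset\Lambda$,

$$\|\pi_\Lambda^\eta-\pi_\Lambda^{\eta'}\|_A\le C|A|\,e^{-c\,\mathrm{dist}(A,\{\eta\ne\eta'\})}.\tag{4}$$

Here no path need be assumed. A flow of bounded range first makes the interaction very weak, much as block decimation does in Olivieri & Picco (1990).

**Theorem 5. Strongly mixing priors are local flows.** *The Gibbs measure of a periodic strongly mixing energy is the image of white noise under a local flow, and the torus statement of Theorem 4 holds. If the $h_e$ are $C^\infty$ on closed cubes, the torus flows can be taken to be $C^\infty$ diffeomorphisms of the open cube.*

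*Proof.* We first put (4) in ratio form. Changing one boundary pixel $v$, far from a block $b\subset\Lambda$, multiplies the density of $x_b$ by $\mathbf E[w\mid x_b]/\mathbf E[w]$. Here $w=e^{-\Delta H}$ is bounded above and away from zero, and depends on pixels near $v$. By (4) in $\Lambda\setminus b$, the log density of $x_b$ changes by at most $Ce^{-c\,\mathrm{dist}(v,b)}$.

Color the blocks by their indices modulo a large multiple $\ell$ of the period, and order the colors. Let $Q_b$ be the cube of blocks at distance less than $\ell$ from $b$. Let $q_b$ be the conditional density of $x_b$ given the blocks of earlier colors in $Q_b$, with all pixels outside $Q_b$ set to $1/2$.

Apply the Knothe maps from the uniform law to the $q_b$, color by color. This is a periodic flow $\Theta$ that moves each pixel once. Both $\Theta$ and its inverse have radius at most $C\ell^{d+1}$.

Put $G=H+\sum_b\log q_b$. We claim that changing one pixel $v$ changes $G$ by at most $Ce^{-c\ell}$. In a large cube around $v$, factor the Gibbs density as $\prod_bp_b$, where $p_b$ conditions on all earlier blocks and ties in color are broken lexicographically. The change in $G$ is then the change in $\sum_b\log(q_b/p_b)$. There are two kinds of terms.

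- If $v\in Q_b$, note that $p_b$ is an average of densities defined like $q_b$, with other values outside $Q_b$. The ratio bound gives $|\log(q_b/p_b)|\le Ce^{-c\ell}$.
- If $v\notin Q_b$, then $q_b$ is unchanged and $\log p_b$ changes by at most $Ce^{-c\,\mathrm{dist}(v,b)}$.

Summing proves the claim.

The energy $G\circ\Theta$ has range polynomial in $\ell$, and changing one pixel changes it by at most $\delta=Ce^{-c\ell}$. For $0\le\theta\le1$, the one-pixel conditional densities of $\theta\,G\circ\Theta$ are thus at least $1-\delta$. Implement each update as a fresh uniform draw with probability $1-\delta$, and as a draw from the remaining density otherwise. Since $\kappa$ can be taken polynomial in $\ell$, condition (2) holds with $T=1$ for large $\ell$.

Theorem 4 now gives a local flow from white noise to $\pi^{G\circ\Theta}$. On large tori, $\Theta$ carries this model to the model $H$ by change of variables. Taking local limits gives the same on $\mathbb Z^d$. Composing with $\Theta$ preserves (a)–(c).

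For smoothness, replace "unsettled" in Lemmas 1 and 2 by the larger event that a chain of nonuniform draws links the pixel to the initial configuration. The same estimates hold. This event depends only on which type of draw each update makes. Given those types, all transition densities are smooth, so the $\varphi_\alpha$ and all the moves are smooth. Only finitely many groups act near any point of the open cube, by Lemma 3. ∎

**Planar spin models.** For images, a slightly stronger form of locality characterizes weak mixing.

**Theorem 6. A characterization in the plane.** *A translation-invariant spin model on $\mathbb Z^2$ is weakly mixing if and only if one of its Gibbs measures is the image of white noise under a local flow whose radii, given the output spins $\sigma$, satisfy*

$$\mathbf P(R_v>n\mid\sigma)\le Ce^{-cn}\quad\text{almost surely.}\tag{5}$$

*Proof.* For such models, (1) implies (4) with a large enough block side (Martinelli, Olivieri & Schonmann, 1994). So Theorem 5 applies. The map $\Theta$ changes each pixel by a bounded factor. Hence the gate of an open tile has output value less than $K'\tau$, with $K'$ independent of $\tau$. Given $\sigma$, the output pixels are independent with densities at most $q$. For small $\tau$ the cluster estimate therefore holds conditionally, which gives (5).

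Conversely, assume (5). Fix $A\subset\Lambda$ and put $D_v=\mathrm{dist}(v,\Lambda^c)$. Let $u,u''$ be independent white noises. Let $u'$ equal $u''$ on $\bigcup_{v\in A}(v+B_{D_v/2})$ and equal $u$ elsewhere. Write $\sigma,\sigma',\sigma''$ for the output spins.

With $\delta=C\sum_{v\in A}e^{-cD_v}$ for suitable constants, (5) gives

$$\mathbf P(\sigma'\ne\sigma\text{ somewhere off }\Lambda\mid\sigma)\le\sum_{v\in A}\sum_{y\notin\Lambda}\mathbf P\big(R_y(u)\ge|y-v|/2\,\big|\,\sigma\big)\le\delta.$$

Also $\sigma'_A=\sigma''_A$ unless $R_v(u'')>D_v/2$ for some $v\in A$. That event is independent of $u$ and has probability at most $\delta$.

Let $E$ specify the spins on the boundary of $\Lambda$, and let $D$ be an event of the spins in $A$. The pair $(\sigma,\sigma')$ is exchangeable, so $\mathbf P(\sigma\in E\cap D)$ is within $\delta\,\mathbf P(E)$ of $\mathbf P(\sigma\in E,\sigma'\in D)$. The latter is within $\delta\,\mathbf P(E)$ of $\mathbf P(E)\mathbf P(D)$. Every such $E$ has positive probability, so (1) follows. ∎

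**The Ising model.** Let $\sigma_v=\pm1$ according to the half of $I$ that contains $x_v$, and let $H=-\beta\sum_{u\sim v}\sigma_u\sigma_v-h\sum_v\sigma_v$ with $\beta\ge0$.

**Theorem 7. The Ising phase diagram.** *For $d\ge2$, the dequantized plus state is the image of white noise under a local flow if and only if $h\ne0$ or $\beta<\beta_c$. For $h=0$ and $0<\beta<\beta_c$, the radii of the generator cannot all have faster than exponential tails.*

*Proof.* In the stated region, the magnetizations at the center of $B_L$ under plus and minus boundary conditions differ by at most $Ce^{-cL}$ (see Ott, 2020). We deduce coalescence by the argument of Martinelli & Olivieri (1994).

Use the monotone implementation for the spins, with independent noise for the position inside each half interval. Let $\rho(T)$ be the left side of (2). Bounding all runs by the chains in a large box with plus and minus boundary conditions shows that $\rho(T)\to0$.

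If all of $v+B_L$ is settled at time $T$, every run agrees there with a stationary run. From then on, every run lies between the plus and minus box chains started from that stationary configuration. By monotonicity, these two chains differ at $v$ with probability at most $Ce^{-cL}$. Otherwise, $v$ can be unsettled at time $2T$ only if the last $T$ sweeps also fail to settle it. Therefore

$$\rho(2T)\le|B_L|\rho(T)^2+Ce^{-cL}.$$

Taking $L$ of order $\log(1/\rho(T))$ gives $\rho(2T)\le\rho(T)^{3/2}$ for large $T$, which implies (2). The region is path connected and contains $(0,0)$, so Theorem 4 applies.

Now let $h=0$. When the plus and minus states differ, neither is a finitary factor of an i.i.d. field (van den Berg & Steif, 1999; Spinka, 2020, Theorem 1.3). This covers any stride, after grouping pixels into blocks.

Finally, spins determined by disjoint windows of the noise are independent, so

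$$|\mathrm{Cov}(\sigma_0,\sigma_v)|\le C\sup_w\mathbf P(R_w\ge|v|/2).$$

For a unique state at $\beta_c$ the covariances are not summable (Simon, 1980), which excludes (c). Below $\beta_c$, Griffiths' inequality gives $\mathrm{Cov}(\sigma_0,\sigma_{ne_1})\ge(\tanh\beta)^n$, which proves the last claim. ∎

## 6. Amortized Posteriors Are Not Local

Huang et al. found in their experiments that a flexible prior helped more than a flexible posterior. Exact locality also separates the two. The normalizing constant of a prior can be built into the weights of a flow, whereas that of a posterior changes with the observation.

On a torus, let $p(z,y)\propto e^{-H(z)}\prod_vp(y_v\mid z_v)$, with continuous energy and likelihoods that are positive and continuous in $z_v$. Suppose that, for every $y$, the map $\Phi(\cdot\,;y)$ is a $C^1$ diffeomorphism of the open cube carrying white noise to $p(z\mid y)$. Receptive radii now count dependence on $y$ as well.

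**Proposition 8. An obstruction for exact posteriors.** *Let $y^{ij}$, for $i,j\in\{0,1\}$, be four observations that differ only through a choice $i$ at pixel $a$ and a choice $j$ at pixel $b$. Suppose that*

$$p(y^{00})\,p(y^{11})\ne p(y^{10})\,p(y^{01}).\tag{6}$$

*Then for almost every noise $u$, at one of these observations, some pixel of $\Phi$ or $\Phi^{-1}$ has receptive radius at least $(|a-b|-r)/4$.*

*Proof.* Otherwise, on a set of $u$ of positive measure, all these radii are at most some $R$ with $4R+r<|a-b|$. Take a density point of this set. Let $z^{ij}$ be the outputs and $M_{ij}$ the Jacobians there.

Functions that agree on the set have equal gradients at this point. Hence

$$M_{00}=M,\qquad M_{10}=M+A,\qquad M_{01}=M+B,\qquad M_{11}=M+A+B.$$

The nonzero rows of $A$ lie within distance $R$ of $a$, and its nonzero columns within $2R$. The same holds for $B$ and $b$. The entries of $M^{-1}$ vanish between pixels more than $R$ apart.

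Thus $AM^{-1}B=0$, so $M_{10}M^{-1}M_{01}=M_{11}$ and

$$\det M_{00}\det M_{11}=\det M_{10}\det M_{01}.$$

No factor of $p(z,y)$ is affected by both choices, so the four numbers $p(z^{ij},y^{ij})$ satisfy the same identity. Change of variables gives $p(y^{ij})=p(z^{ij},y^{ij})\,|\det M_{ij}|$, which contradicts (6). ∎

Condition (6) says that the likelihood ratios at $a$ and $b$ have nonzero covariance under the posterior given $y^{00}$. However small that covariance is, exact inference needs a receptive field comparable to $|a-b|$.

## 7. Discussion and Future Work

We showed that coalescing Gibbs samplers along a path of bounded finite-range energies can be turned into an exact invertible flow. Its long-range corrections are confined to the finite clusters of a subcritical percolation. We also showed that conditional dependence between distant observations rules out the same locality for exact amortized inference.

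These are representation theorems. Our couplings are monotone and generally not affine, their masks are finer than a two-color checkerboard, and the constants are large. We do not bound the cost of learning them.

Three questions remain. We do not know whether, for $d\ge3$, coalescence of the target alone suffices without a path to white noise. Unbounded interactions, such as those of Gaussian Markov fields, are not covered. Finally, Theorem 7 shows that the generator may need unbounded receptive fields, but it leaves open whether its inverse can have bounded ones.
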